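\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\hp}{\hat{\mathbf{p}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\begin{center}
{\Large \bf Outlying Sequence Detection When the Typical\\[3pt] Distribution Is Learned from Training Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A detection problem is considered in which one of $M$ sequences of $n$ continuous observations follows an unknown distribution $\mu$, and the others follow $\pi$. When $\pi$ is given, maximizing a partition based estimate of KL divergence is known to be exponentially consistent. We ask how much training data from $\pi$ is needed to replace this knowledge. With $m$ training samples and $T$ data-dependent cells, the answer is governed by $\kappa=\lim\min\{1,\log(1+m/n)/\log T\}$. The error exponent is shown to be exactly $\kappa$ times the R\'enyi divergence of order $1/(1+\kappa)$, so it is optimal only if $\kappa=1$. If $\kappa=0$, the logarithm of the error probability is of order $n\log(1+m/n)/\log T$, and its exact constant involves the infimum of $d\mu/d\pi$. The tails of the estimator are determined as well, and for $\kappa=0$ they involve the supremum. These rates, constants included, cannot be improved by any KL divergence estimator that handles the same range of density ratios. If $m=O(n)$, no consistent estimator converges exponentially fast. For exponentially many sequences, we find an intermediate phase in which the error probability is a stretched exponential.
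\end{abstract}

\section{Introduction}

We consider the problem of finding one outlier among $M$ sequences, each made of $n$ independent and identically distributed (i.i.d.) continuous observations. The outlier follows a distribution $\mu$ and the typical sequences follow $\pi$. Neither distribution is known, but a \emph{training sequence} of $m$ samples from $\pi$ is available. We want to know how large $m$ must be for a test based on Kullback--Leibler (KL) divergence to work as well as if $\pi$ were known.

The question comes from the work of Bu, Zou, Liang and Veeravalli \cite{Bu2015}. They take $\pi$ to be known, adapt the data-dependent partition estimator of Wang, Kulkarni and Verd\'u \cite{WKV} to that setting, and select the sequence with the largest estimated divergence from $\pi$. Under the condition $0<K_1\le d\mu/d\pi\le K_2$, they give exponential bounds for both the estimator and the test. Their reason for treating $\pi$ as known is that a system usually runs without outliers at first, so that enough can be learned about $\pi$. They do not examine how much is enough.

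For finite alphabets, Li, Nitinawarat and Veeravalli \cite{Li2014} showed that the loss from not knowing $\pi$ disappears as the amount of typical data grows relative to $n$. For continuous observations with both distributions unknown, exponentially consistent tests have been built from the maximum mean discrepancy (MMD) \cite{Zou2017,Zhu2024,Zhu2026}, with lower bounds on their exponents. When the reference distribution is \emph{known}, large deviations of KL statistics on partitions and on spacings are classical \cite{Tusnady,Barron,ZJ}.

Less is known about the tails of KL divergence estimators when both distributions are sampled. The estimator of \cite{WKV} is strongly consistent. Luo and Mehrotra \cite{Luo} proved a concentration bound for it under Lipschitz and tail conditions. Their analysis asks for at least of order $T^2\log(1/\beta)$ samples, for $T$ cells and failure probability $\beta$. Exponential inequalities are available for kernel, smoothed and neural estimators \cite{Singh,Sreekumar}, with constants that depend on a prescribed bound or smoothing level. Perturbations on a set of small mass have been used to prove worst-case impossibility results \cite{Bu2018,McAllester,Pichler}. We know of no earlier result giving the exact tails of a consistent two-sample KL divergence estimator for continuous distributions.

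In this paper, we determine these tails for the estimator of \cite{WKV}, together with the error probability of the resulting test. The dominant error event has no counterpart when $\pi$ is known. The training sequence nearly misses a short interval, which is then covered by a few cells. If a typical sequence puts a fraction $h/\log T$ of its samples there, its estimated divergence rises by $h$. Only a vanishing fraction of the data has to be atypical, and exponential consistency is lost unless $m/n$ is at least a power of $T$. We show that this mechanism accounts exactly for the loss. We also show that it affects every estimator that can follow the same range of density ratios.

Our lower bounds on probabilities combine Bahadur's change of measure \cite{Bahadur} with a small-mass perturbation of the kind used in \cite{Bu2018,Pichler}, whose location and size must be tuned to obtain the constants. Our upper bounds reduce the problem to inequalities for a single cell.

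Section \ref{sec:model} sets up the model. Section \ref{sec:test} states the results on the estimator and the test. Section \ref{sec:mmd} compares the test with the MMD based test, and Section \ref{sec:num} evaluates the formulas on examples. The theorems are proved in the appendix.

\section{Problem Model}\label{sec:model}

Logarithms are natural, $a_n\sim b_n$ means $a_n/b_n\to1$, and a distribution on $\mathbb R$ is called continuous if it has no atoms.

We observe independent sequences $Y^{(1)},\dots,Y^{(M)}$, $M\ge2$, of $n$ i.i.d.\ samples each. Under $\mP_i$, the sequence $Y^{(i)}$ is drawn from $\mu$ and the others from $\pi$. We also observe an independent sequence $X=(X_1,\dots,X_m)$ of i.i.d.\ samples from $\pi$, where $m=m_n$. We assume that $\pi$ is continuous and that $D\triangleq D(\mu\|\pi)<\infty$, and we write
\[
f=\frac{d\mu}{d\pi},\qquad K_1=\essinf_\pi f,\qquad K_2=\esssup_\pi f,\qquad \lambda=\frac mn .
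\]
Some of our results use the boundedness condition of \cite{Bu2015},
\begin{equation}\label{eq:bdd}
0<K_1\le K_2<\infty .
\end{equation}

A test $\delta$ maps the observations to $\{1,\dots,M\}$ without using $\mu$ or $\pi$. Statements about tests assume $\mu\ne\pi$. The error probability, which includes the randomness of $X$, and the error exponent are
\[
e(\delta,\pi,\mu)=\max_i\mP_i\{\delta\neq i\},\qquad
\alpha(\delta,\pi,\mu)=\lim_{n\to\infty}-\frac1n\log e(\delta,\pi,\mu).
\]
The number $M$ is fixed unless stated otherwise. Every estimator $\tilde D_n(Y\|X)$ of KL divergence \emph{induces} the test $\argmax_j\tilde D_n(Y^{(j)}\|X)$, with ties broken arbitrarily.

Our exponents are expressed through the function
\begin{equation}\label{eq:E}
E(s)=-(1+s)\log\int f^{1/(1+s)}\,d\pi,\qquad s>-1 ,
\end{equation}
which is $s$ times the R\'enyi divergence of order $1/(1+s)$ of $\mu$ from $\pi$. For $\mu\neq\pi$, it is continuous and strictly increasing on $[0,1]$, and $E(s)/s\to D$ as $s\downarrow0$. The value $E(1)=2B(\pi,\mu)$ is twice the Bhattacharyya distance. It is the exponent of the maximum likelihood test, which knows both distributions \cite{Li2014,Bu2015}.

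\section{KL divergence based test}\label{sec:test}

We begin by showing that a training sequence of length $O(n)$ is too short for any estimator. We then analyze the partition estimator and its test, and show that their rates are the best possible for their range of density ratios. Finally, we let the number of sequences grow.

\subsection{Training sequences of linear length}

\begin{theorem}\label{thm:linear}
Let $m=O(n)$. Let $\tilde D_n$ converge in probability to the KL divergence at every pair of continuous distributions satisfying \eqref{eq:bdd}. Then, at every such pair and for every $\epsilon>0$,
\[
\mP\{\tilde D_n(Y\|X)>D+\epsilon\}=e^{-o(n)},
\]
where $Y$ is drawn from $\mu$. The test induced by $\tilde D_n$ has error exponent zero.
\end{theorem}

\begin{proof} The proof is in Appendix \ref{app:1}. \end{proof}

Thus the exponential bounds of \cite{Bu2015} have no analogue for linear training length, however large the ratio $m/n$ is.

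\subsection{KL divergence estimator}

We use the estimator of \cite{WKV} in its original two-sample form. Choose an integer $\ell=\ell_n$ and let $T=\lfloor m/\ell\rfloor$. The order statistics of the training sequence define the cells
\[
I_1=(-\infty,X_{(\ell)}],\quad I_2=(X_{(\ell)},X_{(2\ell)}],\quad\dots,\quad I_T=(X_{((T-1)\ell)},\infty).
\]
Let $w_t$ and $\hat p_t$ be the fractions of $X$ and of $Y$ that fall in $I_t$. The estimator is
\begin{equation}\label{eq:est}
\hat D_n(Y\|X)=\sum_{t=1}^T\hat p_t\log\frac{\hat p_t}{w_t}.
\end{equation}
From now on we assume that
\begin{equation}\label{eq:ass}
T\to\infty,\qquad T\log^2n=o(n),\qquad \inf_n\lambda>0,
\end{equation}
and that the following limit exists:
\begin{equation}\label{eq:kappa}
\kappa=\lim_{n\to\infty}\min\Big\{1,\frac{\log(1+\lambda)}{\log T}\Big\}.
\end{equation}
The next theorem gives the exact convergence rate of \eqref{eq:est}.

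\begin{theorem}\label{thm:est}
Suppose that \eqref{eq:bdd} holds and that $Y$ is drawn from $\mu$.

(i) If $\kappa=0$, then for every $\epsilon>0$,
\[
-\log\mP\{|\hat D_n-D|>\epsilon\}\sim\frac{n\,\epsilon}{\log T}\,\log\Big(1+\frac{\lambda}{K_2}\Big).
\]

(ii) If $\kappa>0$, let $J(r)=\sup_{s>-\kappa}\{E(s)-sr\}$. Then
\[
-\tfrac1n\log\mP\{\hat D_n>r\}\to J(r)\quad(r>D),\qquad
-\tfrac1n\log\mP\{\hat D_n<r\}\to J(r)\quad(0<r<D),
\]
and these limits are positive and finite.
\end{theorem}

\begin{proof} The proof is in Appendix \ref{app:2}. \end{proof}

\begin{remark}
The version in \cite{Bu2015} cuts the line at every $k$-th order statistic of $Y$, and uses the exact $\pi$-masses of the cells. Replacing those masses by training frequencies gives a much worse estimator than \eqref{eq:est}. It is infinite whenever the $k$ smallest pooled observations all belong to $Y$. For a typical sequence this has probability $\binom nk/\binom{n+m}k\ge(e(1+\lambda))^{-k}$. This is not exponentially small unless $\lambda$ is exponential in the number of cells.
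\end{remark}

\subsection{Test and performance}

The estimator \eqref{eq:est} induces the test
\begin{equation}\label{eq:test}
\delta_\KL=\argmax_{1\le j\le M}\hat D_n(Y^{(j)}\|X).
\end{equation}
The next theorem gives its error probability. It requires neither \eqref{eq:bdd} nor any smoothness.

\begin{theorem}\label{thm:test}
Suppose that $0<D<\infty$.

(i) If $\kappa=0$, then
\[
-\log e(\delta_\KL,\pi,\mu)\sim\frac{nD}{\log T}\,
\log\frac{1+K_1+\lambda+\sqrt{(1+K_1+\lambda)^2-4K_1}}{2}.
\]

(ii) If $\kappa>0$, then $\alpha(\delta_\KL,\pi,\mu)=E(\kappa)$.
\end{theorem}

\begin{proof} The proof is in Appendix \ref{app:3}. \end{proof}

Hence $\delta_\KL$ is exponentially consistent if and only if $\kappa>0$. It matches the maximum likelihood exponent if and only if $\kappa=1$, that is, $\ell\ge nT^{-o(1)}$. In words, \emph{each cell must hold about as many training samples as there are samples in a whole tested sequence}.

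The constants $K_1$ and $K_2$ play different roles. The estimator is most easily misled by a gap in the training data where $f$ is largest, since $Y$ fills such a gap readily. The test is most easily misled by a gap where $f$ is smallest, since a typical sequence must put more samples into it than the outlier does.

\subsection{Other estimators}

By Theorem \ref{thm:est}, using fewer cells improves the tails. It also limits what the estimator can see, because $\hat p_t/w_t\le T+1$. We now show that no other construction achieves a better trade-off.

Say that an estimator $\tilde D_n$ has \emph{resolution} $T$ if
\[
\tilde D_n(Y\|X)-D(p_n\|q_n)\to0\quad\text{in probability}
\]
whenever $Y$ and $X$ are drawn from continuous distributions $p_n\ll q_n$ such that a version of the function $dp_n/dq_n$ has total variation $o(T)$. For example, a unimodal ratio bounded by $K$ has variation at most $2K$.

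\begin{theorem}\label{thm:opt}
The estimator $\hat D_n$ has resolution $T$. Conversely, let $\tilde D_n$ be any estimator with resolution $T$, and let $f$ satisfy \eqref{eq:bdd} and have bounded variation. Let $P_n$ be any of the tail or error probabilities in Theorems \ref{thm:est} and \ref{thm:test}, and let $\tilde P_n$ be the corresponding probability for $\tilde D_n$ or its induced test. Then
\[
-\log\tilde P_n\le(1+o(1))\,(-\log P_n).
\]
\end{theorem}

\begin{proof} The proof is in Appendix \ref{app:4}. \end{proof}

This comparison holds at each pair $(\mu,\pi)$ and each deviation level separately. For instance, an estimator with resolution $n^c$, $0<c<1$, cannot converge exponentially fast if $m=n^{1+o(1)}$. Its test cannot attain $2B(\pi,\mu)$ unless $m\ge n^{1+c-o(1)}$.

\subsection{Exponentially many sequences}

When $\kappa=0$, the error probability for two sequences is subexponential, so a union bound is useless for exponentially many. However, all sequences share one training sequence, and the test turns out to remain consistent.

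\begin{theorem}\label{thm:many}
Suppose that $0<D<\infty$ and that $\frac1n\log M\to R<\infty$.

(i) If $R<\kappa D$, then $\alpha(\delta_\KL,\pi,\mu)=\max_{0\le s\le\kappa}\{E(s)-sR/\kappa\}>0$.

(ii) If $\kappa D<R<D$, then $-\log e(\delta_\KL,\pi,\mu)=m\,T^{-R/D+o(1)}$, which tends to infinity but is $o(n)$.

(iii) If $R>D$, then $e(\delta_\KL,\pi,\mu)\to1$.
\end{theorem}

\begin{proof} The proof is in Appendix \ref{app:5}. \end{proof}

When $m$ and $T$ are powers of $n$, the error probability in (ii) is a stretched exponential. For $\kappa=1$ this phase disappears, and (i) takes the form of Gallager's random coding exponent \cite{Gallager}.

\section{MMD-Based Test}\label{sec:mmd}

For comparison, we apply the standard argument of \cite{Bu2015,Zou2017} to the MMD based test with training data. Let $k$ be a kernel with $0\le k\le K$ and $\mmd[\mu,\pi]>0$. The test $\delta_\mmd$ maximizes the unbiased estimate of the squared MMD between $Y^{(j)}$ and $X$. Up to a term that does not depend on $j$, this estimate is
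\[
U_j=\frac1{n(n-1)}\sum_{i\ne i'}k(Y^{(j)}_i,Y^{(j)}_{i'})-\frac2{nm}\sum_{i,i'}k(Y^{(j)}_i,X_{i'}).
\]
Under $\mP_1$, the mean of $U_1-U_2$ is $\mmd^2[\mu,\pi]$. Changing one tested sample moves $U_1-U_2$ by at most $4K/n$, and changing one training sample moves it by at most $4K/m$. McDiarmid's inequality gives
\[
e(\delta_\mmd,\pi,\mu)\le(M-1)\exp\Big(-\frac{n\,\mmd^4[\mu,\pi]}{8K^2(2+1/\lambda)}\Big).
\]
So if $\kappa=0$, then $\delta_\mmd$ is asymptotically better than $\delta_\KL$, however large $D$ is. If $\kappa=1$, no test has a larger exponent than $\delta_\KL$. In \cite{Bu2015}, the KL based test is favored when $\mu$ is far from $\pi$. With a learned $\pi$, that advantage can persist for large $n$ only if $\kappa>0$.

\section{Numerical results and Discussion}\label{sec:num}

We evaluate Theorem \ref{thm:test} on the examples of \cite{Bu2015}, where $\pi=\mathcal N(0,1)$ and $\mu=\mathcal N(0,V)$. Here
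\[
D=\frac{V-1-\log V}{2},\qquad E(s)=\frac12\log V+\frac{1+s}2\log\frac{s+1/V}{1+s},
\]
while $K_1=0$ for $V<1$ and $K_1=V^{-1/2}$ for $V>1$. The table lists the leading term of $-\log e(\delta_\KL,\pi,\mu)$ for $T\sim\sqrt n$.

\begin{center}
\begin{tabular}{c|ccc}
$V$ & $m=n$ & $m=n^{5/4}$ & $m\ge n^{3/2}$\\ \hline
$0.2$ & $0.561\,n/\log n$ & $0.170\,n$ & $0.294\,n$\\
$1.2$ & $0.0166\,n/\log n$ & $0.00282\,n$ & $0.00415\,n$\\
$1.8$ & $0.189\,n/\log n$ & $0.0303\,n$ & $0.0426\,n$\\
$2.0$ & $0.270\,n/\log n$ & $0.0425\,n$ & $0.0589\,n$
\end{tabular}
\end{center}

These are values of the asymptotic formulas, not simulations. The error terms in our proofs decay only logarithmically, so the first two columns need not be accurate at moderate $n$.

The results give a simple design rule: use at most $m/n$ cells. If $m/n\to\infty$, however slowly, then $\ell=\max\{n,\lceil m/\sqrt n\rceil\}$ satisfies \eqref{eq:ass} with $\kappa=1$. Together with Theorem \ref{thm:linear}, applied along subsequences, this shows that an estimator converging exponentially fast at all pairs satisfying \eqref{eq:bdd} exists if and only if $m/n\to\infty$.

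Theorems \ref{thm:est}, \ref{thm:test} and \ref{thm:many} use no smoothness of $f$. They therefore apply to vector observations after any Borel injection into $\mathbb R$. Theorems \ref{thm:linear} and \ref{thm:opt} concern tests that maximize an estimate of KL divergence. As Section \ref{sec:mmd} shows, they do not extend to all tests.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Proof of Theorem \ref{thm:linear}}\label{app:1}

We first fix notation for all the appendices. Let
\[
d(x\|b)=x\log\frac xb-x+b\ge0,\qquad \phi(x)=d(x\|1),\qquad d_2(u\|a)=d(u\|a)+d(1-u\|1-a),
\]
so that $d_2$ is the binary KL divergence. For $x,b\ge0$ and $\zeta>0$,
\begin{equation}\label{eq:fenchel}
d(x\|b)\ge x\log\zeta-b(\zeta-1).
\end{equation}
We write $p_A$ for a distribution $p$ conditioned on a set $A$. Once $A$ has been chosen, we put
\[
p^{[u]}=(1-u)\,p_{A^c}+u\,p_A,\qquad\text{so that}\qquad D(p^{[u]}\|p)=d_2(u\|p(A)).
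\]
Data processing gives $D(\mP'\|\mP)\ge-\mP'(\mathcal E)\log\mP(\mathcal E)-\log2$ for any event $\mathcal E$. Hence
\begin{equation}\label{eq:cm}
\mP'(\mathcal E)\to1\quad\Longrightarrow\quad-\log\mP(\mathcal E)\le(1+o(1))\big(D(\mP'\|\mP)+\log2\big).
\end{equation}

To prove the theorem, fix a small $a>0$ and a set $A$ with $\pi(A)=a$. If $\mu\neq\pi$, take $A\subset\{f<1\}$, so that $\mu(A)<a$. In all cases $\mu(A)>0$. As $u\downarrow0$,
\[
D(\mu\|\pi^{[u]})=\mu(A)\log\frac1u+O(1),\qquad D(\pi\|\pi^{[u]})=a\log\frac1u+O(1).
\]
Fix $u\in(0,a)$ so small that the first quantity exceeds $D+\epsilon$ and, if $\mu\ne\pi$, the second exceeds the first. Both pairs satisfy \eqref{eq:bdd}.

Let $\mP'$ draw $X$ from $\pi^{[u]}$ and leave the other sequences unchanged. By consistency, the event $\{\tilde D_n(Y\|X)>D+\epsilon\}$ has $\mP'$-probability tending to one. So does the error event $\{\tilde D_n(Y^{(2)}\|X)>\tilde D_n(Y^{(1)}\|X)\}$, when the first sequence is the outlier. Finally,
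\[
D(\mP'\|\mP)=m\,d_2(u\|a)\le-m\log(1-a).
\]
Since $m=O(n)$ and $a$ is arbitrarily small, \eqref{eq:cm} proves both claims.

\section{Proof of Theorem \ref{thm:est}}\label{app:2}

Applying the distribution function of $\pi$ to all observations almost surely preserves their order. It also preserves the distribution of $f$ under $\pi$. From now on we may therefore take $\pi$ to be uniform on $[0,1]$. Put
\[
L=\log T,\qquad v=\min\{1,\log(1+\lambda)/L\}.
\]
Then $v\to\kappa$, and \eqref{eq:ass} gives
\[
\frac1L=O(v),\qquad T\log n=o(nv),\qquad \frac{\ell}{L}\to\infty,\qquad \frac1{T+1}<w_t<\frac2T .
\]
For a distribution $p$, we write $p_t=p(I_t)$ and $\bp=(p_t)_{t\le T}$. The vectors $\bw$ and $\hp$ are defined likewise. For a set $S$ of cells, $w(S)=\sum_{t\in S}w_t$, and similarly for other vectors.

\subsection{Upper bounds on the probabilities}

We need three lemmas. The first contains all the probabilistic estimates.

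\begin{lemma}\label{lem:prob}
Let $X$ be drawn from a continuous $q$ and $Y$ from $p$, both possibly depending on $n$. Fix $\beta,\eta\in(0,1)$.

(a) $\mE[e^{nD(\hp\|\bp)}\mid X]\le(n+1)^T$.

(b) $\mE[e^{\beta mD(\bw\|\bq)}]\le e^{O(T)}$.

(c) Let $W$ be the total $q$-mass of the cells with $q_t>(1+\eta)w_t$. There is $c=c(\eta)>0$ such that, for large $n$, $\mP\{W>x\}\le2e^{-cmx}$ for all $x>0$.

(d) $\max_t|q_t/w_t-1|\to0$ in probability.
\end{lemma}

\begin{proof}
(a) Given $X$, the vector $\hp$ takes at most $(n+1)^T$ values, each with probability at most $e^{-nD(\hp\|\bp)}$.

(b) Let $\ell_t=mw_t$. The vector $\bq$ is Dirichlet with parameters $(\ell_1,\dots,\ell_{T-1},\ell_T+1)$. Its density is $q_T/w_T\le T+1$ times the Dirichlet$(\ell_1,\dots,\ell_T)$ density. With $\gamma=1-\beta$, the expectation is thus at most
\[
(T+1)\,\frac{\Gamma(m)}{\Gamma(\gamma m)}\prod_{t=1}^T\frac{\Gamma(\gamma\ell_t)}{\Gamma(\ell_t)}\,w_t^{\beta\ell_t}.
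\]
By Stirling's formula, $\Gamma(\gamma x)/\Gamma(x)=\gamma^{\gamma x}(x/e)^{-\beta x}e^{O(1)}$ uniformly in $x\ge1$. After substitution, all factors cancel except $T+1$ and the terms $e^{O(1)}$.

(c) For a fixed nonempty proper set $S$ of cells, $q(S)$ is distributed as the order statistic of rank $mw(S)$ or $mw(S)+1$ among $m$ uniform variables. For $(1+\eta)w(S)\le y\le1$, the Chernoff bound gives
\[
\mP\{q(S)>y\}\le\mP\{\mathrm{Bin}(m,y)\le mw(S)\}\le e^{-2cmy}.
\]
If $W>x$, then some $S$ has $q(S)>y_S\triangleq\max\{x,(1+\eta)w(S)\}$. Since $2my_S\ge mx+\ell|S|$, a union bound gives $\mP\{W>x\}\le e^{-cmx}(1+e^{-c\ell})^T$. The last factor tends to one.

(d) The same representation and the Chernoff bounds give $\mP\{|q_t/w_t-1|>\eta\}\le2e^{-c'\ell}$ with $c'=c'(\eta)>0$. Sum over $t$.
\end{proof}

Let $f_t=\mu_t/\pi_t$, and let $\bar f$ equal $f_t$ on $I_t$. Averaging over cells is a contraction of $L^1$, and continuous functions are dense. Therefore
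\begin{equation}\label{eq:mesh}
\|\bar f-f\|_{L^1(\pi)}\to0\quad\text{uniformly over interval partitions as }\max_t\pi_t\to0.
\end{equation}

\begin{lemma}\label{lem:fine}
Consider a sequence of outcomes with $\|\bw-\bpi\|_1\to0$.

(a) $\sum_tw_t\psi(f_t)\to\int\psi(f)\,d\pi$ for every bounded continuous $\psi$.

(b) If also $\|\hp-\bmu\|_1\to0$, and $B$ is a set of cells with $w(B)\to0$, then $\liminf\sum_{t\notin B}w_t\phi(\hat p_t/w_t)\ge D$.
\end{lemma}

\begin{proof}
We have $\max_t\pi_t\to0$, so (a) follows from \eqref{eq:mesh}. For (b), fix $b>1$ and let $\chi(x)$ be $x$ clipped to $[1/b,b]$. By \eqref{eq:fenchel}, the sum is at least
\[
\sum_{t\notin B}\big[\hat p_t\log\chi(f_t)-w_t(\chi(f_t)-1)\big]
=\int\big[f\log\chi(\bar f)-\chi(\bar f)+1\big]d\pi+o(1).
\]
Here we used $\pi(B)\to0$, which implies $\mu(B)\to0$. By \eqref{eq:mesh}, the right side tends to $\int[f\log\chi(f)-\chi(f)+1]\,d\pi$. This increases to $D$ as $b\to\infty$.
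\end{proof}

The third lemma compares two divergences under a bound on the ratio, in the spirit of \cite{Sason}. It involves the single-cell form of Gutman's statistic \cite{Gutman},
\[
G(x,b)=x\log\frac xb-(x+\lambda)\log\frac{x+\lambda}{b+\lambda}.
\]

\begin{lemma}\label{lem:cell}
For $0<K<H$, let $\theta(H,K)=G(H,K)/d(H\|K)$. If $0<b\le K$, $0\le x\le H$ and $y>0$, then
\[
d(x\|by)+\lambda\,d(1\|y)\ge\theta(H,K)\,d(x\|b).
\]
Moreover, $\theta(H,K)\ge\lambda/(H+\lambda)$. If $K$ is fixed and $H=H_n\to\infty$, then
\[
\theta(H,K)\sim\min\Big\{1,\frac{\log(1+\lambda/K)}{\log H}\Big\}.
\]
\end{lemma}

\begin{proof}
The left side is smallest at $y=(x+\lambda)/(b+\lambda)$, where it equals $G(x,b)$. Taylor's formula gives
\[
d(x\|b)=\int_b^x\frac{x-\xi}{\xi}\,d\xi,\qquad
G(x,b)=\int_b^x\frac{x-\xi}{\xi}\cdot\frac{\lambda}{\xi+\lambda}\,d\xi .
\]
So $G(x,b)/d(x\|b)$ is a weighted average of the decreasing function $\lambda/(\xi+\lambda)$ between $b$ and $x$. In particular, $\lambda/(H+\lambda)\le\theta(H,K)\le\lambda/(K+\lambda)$.

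If $x\le K$, the average is at least $\lambda/(K+\lambda)$, which suffices. If $x>K$, discarding $[b,K]$ lowers the average. Replacing the weight $(x-\xi)^+/\xi$ on $[K,H]$ by $(H-\xi)/\xi$ lowers it further, because the ratio of the first weight to the second is nonincreasing. This proves the inequality.

For the last claim, note that $d(H\|K)\sim H\log H$ and
\[
\frac{G(H,K)}H=\log\Big(1+\frac\lambda K\Big)-\log\Big(1+\frac\lambda H\Big)-\frac\lambda H\log\frac{H+\lambda}{K+\lambda}.
\]
Along a subsequence with $\lambda$ bounded, the last two terms vanish. Along one with $\lambda\to\infty$, the expression is $\log\min\{\lambda,H\}+O(1)$, since the last subtracted term lies in $[0,1]$.
\end{proof}

Put $x_t=\hat p_t/w_t\le T+1$ and $y_t=\pi_t/w_t$, so that $\hat D_n=\sum_tw_t\phi(x_t)$. Define the \emph{cost} of an outcome by
\begin{equation}\label{eq:cost}
C=D(\hp\|\bmu)+\lambda D(\bw\|\bpi)=\sum_tw_t\big[d(x_t\|f_ty_t)+\lambda\,d(1\|y_t)\big].
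\end{equation}
By Lemma \ref{lem:prob}(a,b), $\mE[e^{\beta nC}]\le e^{o(nv)}$ for every $\beta\in(0,1)$. Hence, if $c_n$ is of the same order as $v$,
\begin{equation}\label{eq:principle}
C\ge(1-o(1))c_n\text{ on }\mathcal E_n\quad\Longrightarrow\quad-\log\mP(\mathcal E_n)\ge(1-o(1))\,nc_n.
\end{equation}
To check the hypothesis, it is enough to consider sequences of outcomes in $\mathcal E_n$, along any subsequence of $n$, for which $C=O(v)$.

\medskip\noindent\emph{The case $\kappa=0$.} Here $C\to0$, so Pinsker's inequality gives $\|\bw-\bpi\|_1\to0$ and $\|\hp-\bmu\|_1\to0$. Thus
\[
\sum_tw_t|x_t-f_t|\le\|\hp-\bmu\|_1+K_2\|\bw-\bpi\|_1\to0 .
\]
The identity $\phi(x)=d(x\|b)+\phi(b)+(x-b)\log b$, together with \eqref{eq:bdd} and Lemma \ref{lem:fine}(a), now gives
\[
\hat D_n=D+\sum_tw_t\,d(x_t\|f_t)+o(1).
\]
If $|\hat D_n-D|>\epsilon$, the nonnegative sum is at least $\epsilon-o(1)$. By Lemma \ref{lem:cell},
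\[
C\ge(\epsilon-o(1))\,\theta(T+1,K_2)\sim\frac{\epsilon}{L}\log\Big(1+\frac\lambda{K_2}\Big),
\]
and \eqref{eq:principle} applies.

\medskip\noindent\emph{The case $\kappa>0$.} Here $\lambda\to\infty$ and $C=O(1)$, so $\|\bw-\bpi\|_1\to0$. Fix $s>-\kappa$, let $g(b)=b^{1/(1+s)}/\int f^{1/(1+s)}d\pi$, and define
\[
\Psi(x,b)=d(x\|b)-(1+s)\,d(x\|g(b))=-s\,x\log x+(s+E(s))\,x+b-(1+s)g(b).
\]
As $x\to\infty$, the ratio $\Psi(x,b)/d(x\|b)$ tends to $-s<\kappa$, uniformly in $b\in[K_1,K_2]$. Also $\theta(T+1,K_2)\to\kappa$. By Lemma \ref{lem:cell}, there is thus a constant $H>K_2$ such that, for large $n$, the bracket in \eqref{eq:cost} is at least $\Psi(x_t,f_t)$ whenever $x_t>H$. If $x_t\le H$, the same lemma bounds the bracket below by
\[
\frac\lambda{H+\lambda}\,d(x_t\|f_t)\ge\Psi(x_t,f_t)-O(1/\lambda).
\]
By Lemma \ref{lem:fine}(a), both $\sum_tw_tf_t$ and $\sum_tw_tg(f_t)$ tend to one. Summing over the cells gives
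\begin{equation}\label{eq:linearcost}
C\ge E(s)-s\hat D_n-o(1).
\end{equation}

Jensen's inequality gives $E(s)\le sD$ and $E(s)\le D(\pi\|\mu)$. Hence $J$ is finite on $(0,\infty)$, and it is continuous there because it is convex. The first bound also shows that the supremum defining $J(r)$ can be restricted to $s\le0$ if $r>D$, and to $s\ge0$ if $r<D$. Since $E(0)=0$ and $E'(0)=D$, we have $J(r)>0$ for $r\ne D$. Now \eqref{eq:linearcost} and \eqref{eq:principle} give both upper bounds in (ii).

\subsection{Lower bounds on the probabilities}\label{app:lower}

We write $o_P(1)$ for a term that tends to zero in probability.

\begin{lemma}\label{lem:track}
Let $Y$ and $X$ be drawn from continuous distributions $p\ll q$, which may depend on $n$. Then $\hat D_n=D(\bp\|\bq)+o_P(1)$. Moreover,
\begin{equation}\label{eq:chain}
D(p\|q)-D(\bp\|\bq)=\sum_tp_t\,D(p_{I_t}\|q_{I_t}),
\end{equation}
and the $t$-th term is at most $q_t$ times the oscillation of $dp/dq$ on $I_t$.
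\end{lemma}

\begin{proof}
Write
\[
\hat D_n=D(\hp\|\bp)+\sum_t\hat p_t\log\frac{p_t}{q_t}+\sum_t\hat p_t\log\frac{q_t}{w_t}.
\]
The first and third terms are $o_P(1)$ by Lemma \ref{lem:prob}(a,d). Given $X$, the second term has mean $D(\bp\|\bq)$. With probability tending to one, all $q_t\ge1/(2T+2)$, and then its conditional variance is at most $(1+\log^2(2T+2))/n\to0$.

Equation \eqref{eq:chain} is the chain rule. Let $b=p_t/q_t$, and let $b^*$ be the supremum of $dp/dq$ on $I_t$. The $t$-th term is at most $q_tb\log(b^*/b)\le q_t(b^*-b)$.
\end{proof}

We now construct the gap in the training data. Let
\[
A=[\xi,\xi+a],\qquad \frac1T\le a=O(1/L),\qquad \pi'=\pi^{[1/T]}.
\]
Let $p$ be a fixed distribution with density $g$ and $D(p\|\pi)<\infty$. We take $\xi\in(0,1)$ to be a Lebesgue point of $f$, $g$ and $g\log g$. Almost every point qualifies, for finitely many $g$ at once. Let $0\le u=O(1/L)$, with $u=0$ if $g(\xi)=0$. Since $p(A)=(g(\xi)+o(1))a$,
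\begin{equation}\label{eq:prices}
D(\pi'\|\pi)\le(1+o(1))\,a,\qquad D(p^{[u]}\|p)=d(u\|g(\xi)a)+o(1/L).
\end{equation}

\begin{lemma}\label{lem:gap}
In this setting:

(a) $D(p^{[u]}\|\pi')=D(p\|\pi)+uL+o(1)$.

(b) If $Y$ is drawn from $p^{[u]}$ and $X$ from $\pi'$, then $\hat D_n\le D(p\|\pi)+uL+o_P(1)$, with equality if $g$ is bounded.

(c) If $g$ has bounded variation, then $dp^{[u]}/d\pi'$ has variation $O(T/L)$.
\end{lemma}

\begin{proof}
By the chain rule,
\[
D(p^{[u]}\|\pi')=d_2(u\|1/T)+(1-u)D(p_{A^c}\|\pi_{A^c})+uD(p_A\|\pi_A).
\]
The first term is $uL+o(1)$, and the second tends to $D(p\|\pi)$. The third tends to zero by the choice of $\xi$. This proves (a).

On each of $A^c$ and $A$, the ratio $dp^{[u]}/d\pi'$ is a constant multiple of $g$. The constants are $1+o(1)$ and $O(T/L)$, respectively. This proves (c).

The inequality in (b) follows from (a) and Lemma \ref{lem:track}. For bounded $g$, we show that the sum in \eqref{eq:chain} is $o_P(1)$. By Lemma \ref{lem:prob}(d), we may assume that every cell has $\pi'$-mass at most $3/T$. The cells disjoint from $A$ then have length $O(1/T)$. They contribute $1+o(1)$ times the integral of $\phi(g)-\phi(\bar g)$ over their union, where $\bar g$ is the cell average of $g$. This tends to zero by \eqref{eq:mesh} applied to $g$. The cells inside $A$ contribute at most $uD(p_A\|\pi_A)\to0$. At most two cells remain, and each contributes at most $(3/T)\cdot O(T/L)\to0$.
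\end{proof}

\noindent\emph{The case $\kappa=0$.} Choose $\xi$ with $b=f(\xi)\le K_2$ close to $K_2$. Fix $h>\epsilon$, and set $u=h/L$ and $a=u/(b+\lambda)$. Since $\lambda=T^{o(1)}$, we have $a\ge1/T$ for large $n$. Let $\mP'$ draw $Y$ from $\mu^{[u]}$ and $X$ from $\pi'$. Under $\mP'$, Lemma \ref{lem:gap}(b) gives $\hat D_n=D+h+o_P(1)$. By \eqref{eq:prices},
\[
\frac1nD(\mP'\|\mP)\le\lambda a+d(u\|ba)+o(1/L)=\frac hL\log\Big(1+\frac\lambda b\Big)+o(1/L).
\]
Note that $\log(1+\lambda/b)\le(K_2/b)\log(1+\lambda/K_2)$. Apply \eqref{eq:cm}, and let $h\downarrow\epsilon$ and $b\to K_2$. This completes (i).

\medskip\noindent\emph{The case $\kappa>0$.} Take
\begin{equation}\label{eq:a}
a=\max\Big\{\frac1T,\frac1{\lambda L}\Big\},\qquad\text{so that}\qquad \lambda D(\pi'\|\pi)\to0,\quad \log\frac1a\sim\kappa L .
\end{equation}
For the first limit we used that $\pi'=\pi$ when $a=1/T$. Let $\nu_s$ have density proportional to $f^{1/(1+s)}$, and put $\rho(s)=D(\nu_s\|\pi)$. The function $\rho$ is continuous, $\rho(0)=D$, and
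\begin{equation}\label{eq:tilt}
D(\nu_s\|\mu)=E(s)-s\rho(s).
\end{equation}
Fix $s>-\kappa$ and $h\ge0$. Let $\mP'$ draw $Y$ from $\nu_s^{[h/L]}$ and $X$ from $\pi'$. Under $\mP'$ we have $\hat D_n=\rho(s)+h+o_P(1)$. Since $\log(d\nu_s/d\mu)$ is bounded, the chain rule gives
\[
\frac1nD(\mP'\|\mP)=D(\nu_s\|\mu)+d_2\big(h/L\,\|\,\mu(A)\big)+o(1)\to E(s)-s\rho(s)+\kappa h .
\]

For the upper tail, let $r'>r>D$. If $\rho(s)=r'$ for some $s\in(-\kappa,0)$, take this $s$ and $h=0$. The limit is then at most $J(r')$. Otherwise $\rho<r'$ on $(-\kappa,0]$, and we take $h=r'-\rho(s)$. The limit is then
\[
E(s)-sr'+(s+\kappa)h\le J(r')+(s+\kappa)r',
\]
and we let $s\downarrow-\kappa$.

For the lower tail, let $0<r'<r<D$. By \eqref{eq:bdd}, $\rho(s)\to0$ as $s\to\infty$. So $\rho(s)=r'$ for some $s>0$, and with $h=0$ the limit is at most $J(r')$.

In each case, apply \eqref{eq:cm} and let $r'\to r$. This completes (ii).

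\section{Proof of Theorem \ref{thm:test}}\label{app:3}

Write $\hat D^{(j)}=\hat D_n(Y^{(j)}\|X)$ and $\mP=\mP_1$. By symmetry,
\[
\mP\Big\{\max_{j\ge2}\hat D^{(j)}>\hat D^{(1)}\Big\}\le e(\delta_\KL,\pi,\mu)\le\mP\Big\{\max_{j\ge2}\hat D^{(j)}\ge\hat D^{(1)}\Big\}.
\]
None of Lemmas \ref{lem:prob}--\ref{lem:gap} requires \eqref{eq:bdd}. On $0\le s\le1$, the identity \eqref{eq:tilt} and the continuity of $\rho$ also hold without it, because $|f^{1/(1+s)}\log f|\le1+f\log^+f$.

\subsection{The case $\kappa=0$}

For $0\le b<1$, let $z(\lambda,b)$ be the larger root of
\begin{equation}\label{eq:z}
z+\frac bz=1+b+\lambda,\qquad\text{equivalently}\qquad (z-1)\Big(1-\frac bz\Big)=\lambda .
\end{equation}
Then $1+\lambda\le z\le2+\lambda$ and $0\le\partial z/\partial b\le1$. Since $\mu\ne\pi$, we have $K_1<1$. We must show that $-\log e(\delta_\KL,\pi,\mu)\sim(nD/L)\log z(\lambda,K_1)$.

\medskip\noindent\emph{Upper bound on the error.} As $M$ is fixed, it suffices to bound $\mP\{\hat D^{(2)}\ge\hat D^{(1)}\}$. Let $x_t$ and $x_t'$ be the ratios $\hat p_t/w_t$ for $Y^{(1)}$ and $Y^{(2)}$. The cost is now
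\[
C=\sum_tw_tC_t,\qquad C_t=d(x_t\|f_ty_t)+d(x_t'\|y_t)+\lambda\,d(1\|y_t),
\]
and \eqref{eq:principle} holds for the same reason as before. Consider outcomes with $\hat D^{(2)}\ge\hat D^{(1)}$ and $C=O(v)\to0$.

Let $H=(1+\lambda)L^2$ and $B=\{t:x_t'>H\}$, so that $w(B)\le1/H$. Since $\log H=o(L)$, Lemma \ref{lem:cell} gives $\theta(H,1)/v\to\infty$ and
\[
\sum_{t\notin B}w_t\phi(x_t')\le\frac C{\theta(H,1)}\to0 .
\]
By Pinsker's inequality and Lemma \ref{lem:fine}(b), $\sum_{t\notin B}w_t\phi(x_t)\ge D-o(1)$. So the second sequence must make up the difference on $B$. Convexity gives $\phi(x')-\phi(x)\le(x'-x)\log x'$. With $S=\{t\in B:x_t'>x_t\}$, we obtain
\begin{equation}\label{eq:surplus}
\sum_{t\in S}w_t(x_t'-x_t)\ge\frac{D-o(1)}{\log(T+1)} .
\end{equation}

Let $z_*=z((1-1/L)\lambda,K_1)$. Apply \eqref{eq:fenchel} to the three terms of $C_t$, with $\zeta=1/z_*$, $z_*$ and $1/L$, respectively:
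\[
C_t\ge(x_t'-x_t)\log z_*-\lambda\log L+y_t\Big[f_t\Big(1-\frac1{z_*}\Big)-(z_*-1)+\lambda\Big(1-\frac1L\Big)\Big].
\]
The bracket is nonnegative, by \eqref{eq:z} and $f_t\ge K_1$. Sum over $S$, and use \eqref{eq:surplus} and $\lambda w(S)\le L^{-2}$. This gives
\[
C\ge\frac{D-o(1)}{L}\log z_*-\frac{\log L}{L^2}.
\]
The second form of \eqref{eq:z} shows that $z_*-1\ge(1-1/L)(z(\lambda,K_1)-1)$. Hence $\log z_*\ge(1-1/L)\log z(\lambda,K_1)$, and \eqref{eq:principle} gives the required bound.

\medskip\noindent\emph{Lower bound on the error.} Choose $\xi$ with $b=f(\xi)\in[K_1,1)$ close to $K_1$. Fix $h>D$, put $z=z(\lambda,b)$, and set
\[
a=\frac h{L\,(z-b/z)},\qquad u_1=\frac{ab}z,\qquad u_2=az .
\]
Since $z-b/z\ge z-1\ge\lambda$, the numbers $a$, $\lambda a$, $u_1$ and $u_2$ are all $O(1/L)$. Also $a\ge h/(L(2+\lambda))\ge1/T$ for large $n$.

Let $\mP'$ draw $X$ from $\pi'$, $Y^{(1)}$ from $\mu^{[u_1]}$ and $Y^{(2)}$ from $\pi^{[u_2]}$. Under $\mP'$, Lemma \ref{lem:gap}(b) gives
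\[
\hat D^{(2)}-\hat D^{(1)}\ge(u_2-u_1)L-D-o_P(1)=h-D-o_P(1),
\]
so the test errs with $\mP'$-probability tending to one. By \eqref{eq:prices} and \eqref{eq:z},
\begin{align*}
\frac1nD(\mP'\|\mP)&\le\lambda a+d(u_1\|ba)+d(u_2\|a)+o(1/L)\\
&=a\Big[\Big(z-\frac bz\Big)\log z+1+b+\lambda-z-\frac bz\Big]+o(1/L)=\frac hL\log z+o(1/L).
\end{align*}
Apply \eqref{eq:cm}, and let $h\downarrow D$ and $b\to K_1$. The last limit is uniform in $n$, because $\partial z/\partial b\le1$ and $z\ge1+\inf_n\lambda$.

\subsection{The case $\kappa>0$}

\noindent\emph{Lower bound on the error.} Take $a$ as in \eqref{eq:a}, and fix $h>\rho(\kappa)$. Let $\mP'$ draw $X$ from $\pi'$, $Y^{(1)}$ from $\nu_\kappa^{[0]}$ and $Y^{(2)}$ from $\pi^{[h/L]}$. By Lemma \ref{lem:gap}(b), the test errs with $\mP'$-probability tending to one. Moreover, $\frac1nD(\mP'\|\mP)\to D(\nu_\kappa\|\mu)+\kappa h$. By \eqref{eq:tilt}, this tends to $E(\kappa)$ as $h\downarrow\rho(\kappa)$, and \eqref{eq:cm} applies.

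\medskip\noindent\emph{Upper bound on the error.} For later use, we prove a bound that allows any $\kappa\in[0,1]$ and $\frac1n\log M\to R\ge0$. Fix $0<s\le\tau<\sigma<1$ and $\eta\in(0,1)$. Let $S$ be the set of cells with $\pi_t>(1+\eta)w_t$, and let $\mathcal G=\{\pi(S)\le T^{-\sigma}\}$. By Lemma \ref{lem:prob}(c), $\mP(\mathcal G^c)\le2\exp(-cmT^{-\sigma})$. We condition on a training sequence in $\mathcal G$. All estimates below are uniform over such sequences.

Consider a typical sequence $Y^{(j)}$, and let $\Delta=D(\hp\|\bpi)$. Summing \eqref{eq:fenchel} over $S$ with $\zeta=T^\sigma/L$ gives $\hat p(S)\le(\Delta+1/L)/(\sigma L-\log L)$. On $S$ we have $\pi_t/w_t\le2T^{1-\sigma}$. So for large $n$,
\[
\hat D^{(j)}=\Delta+\sum_t\hat p_t\log\frac{\pi_t}{w_t}\le\Delta+\eta+\hat p(S)\log(2T^{1-\sigma})\le\frac\Delta\tau+2\eta .
\]
By Lemma \ref{lem:prob}(a), $\mP\{\hat D^{(j)}\ge r\mid X\}\le(n+1)^Te^{-n\tau(r-2\eta)}$ for every $r$. As in \cite{Gallager}, we combine a union bound with $\min\{1,x\}\le x^{s/\tau}$ to get
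\[
\mP\Big\{\max_{j\ge2}\hat D^{(j)}\ge\hat D^{(1)}\;\Big|\;X\Big\}\le e^{n(sR/\tau+2\eta+o(1))}\;\mE\big[e^{-ns\hat D^{(1)}}\mid X\big].
\]

Put $\gamma=1/(1+s)$. By Jensen's inequality, every probability vector $\hp$ satisfies $D(\hp\|\bmu)+sD(\hp\|\bw)\ge-(1+s)\log\sum_t\mu_t^\gamma w_t^{1-\gamma}$. By Lemma \ref{lem:prob}(a) again,
\[
\mE\big[e^{-ns\hat D^{(1)}}\mid X\big]\le(n+1)^T\Big(\sum_t\mu_t^\gamma w_t^{1-\gamma}\Big)^{n(1+s)} .
\]
On $\mathcal G$ we have $\|\bw-\bpi\|_1\le2(\eta+T^{-\sigma})$ and $\max_t\pi_t\le\max\{4/T,T^{-\sigma}\}$. H\"older's inequality and \eqref{eq:mesh} therefore give
\[
\sum_t\mu_t^\gamma w_t^{1-\gamma}\le\int\bar f^{\gamma}d\pi+\|\bw-\bpi\|_1^{1-\gamma}\le\int f^\gamma d\pi+(2\eta)^{1-\gamma}+o(1).
\]
Altogether,
\begin{equation}\label{eq:master}
e(\delta_\KL,\pi,\mu)\le2\exp(-cmT^{-\sigma})+\exp\Big(-n\Big[E(s)-\frac{sR}\tau-\omega_s(\eta)-o(1)\Big]\Big),
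\end{equation}
where $c=c(\eta)>0$, and $\omega_s(\eta)\to0$ as $\eta\to0$ for fixed $s$.

Now let $\kappa>0$, $R=0$ and $\sigma<\kappa$. Then $mT^{-\sigma}/n\to\infty$, so the first term is negligible. Letting $\eta\downarrow0$ and then $s=\tau\uparrow\kappa$ shows that the exponent is at least $E(\kappa)$.

\section{Proof of Theorem \ref{thm:opt}}\label{app:4}

Suppose that $dp_n/dq_n$ has variation $V_n=o(T)$. Its oscillations over the cells add up to at most $V_n$. By Lemma \ref{lem:prob}(d), the sum in \eqref{eq:chain} is at most $3V_n/T$ with probability tending to one. So Lemma \ref{lem:track} shows that $\hat D_n$ has resolution $T$.

For the converse, note that the lower bounds in Appendices \ref{app:lower} and \ref{app:3} use only one property of $\hat D_n$. This property is Lemma \ref{lem:gap}(b), applied with $p=\pi$, $\mu$ or $\nu_s$. Under the present assumptions, all these distributions have densities of bounded variation. By Lemma \ref{lem:gap}(c), each ratio $dp^{[u]}/d\pi'$ has variation $o(T)$. On the original scale, the ratio is composed with the distribution function of $\pi$, which does not increase its variation.

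The definition of resolution and Lemma \ref{lem:gap}(a) thus give
\[
\tilde D_n=D(p\|\pi)+uL+o_P(1)
\]
when $Y$ is drawn from $p^{[u]}$ and $X$ from $\pi'$. Hence the same changes of measure give the same lower bounds for $\tilde P_n$. By Theorems \ref{thm:est} and \ref{thm:test}, these bounds are tight for $P_n$.

\section{Proof of Theorem \ref{thm:many}}\label{app:5}

\noindent\emph{Upper bounds on the error.} For (i), fix $s\in(0,\kappa)$ and use \eqref{eq:master} with $\sigma<\kappa$. Letting $\eta\downarrow0$ and $\tau\uparrow\kappa$ shows that the exponent is at least $E(s)-sR/\kappa$. By continuity, it is at least the stated maximum. This maximum is positive because $E(s)/s\to D>R/\kappa$ as $s\downarrow0$.

For (ii), take $R/D<\tau<\sigma<1$. Choose $s$, and then $\eta$, so small that $E(s)-sR/\tau-\omega_s(\eta)>0$. Since $\sigma>\kappa$, we have $mT^{-\sigma}=o(n)$, and the first term of \eqref{eq:master} dominates. Thus $-\log e(\delta_\KL,\pi,\mu)\ge cmT^{-\sigma}-O(1)$ for every $\sigma\in(R/D,1)$.

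\medskip\noindent\emph{Lower bounds on the error.} Let $A$ be as in Appendix \ref{app:lower}, with $\log(1/a)\sim\sigma L$ for some $\sigma\in(0,1]$. Fix $s\in[0,1]$ and $\eta>0$, and put $h=\rho(s)+2\eta$ and $k=\lceil hn/L\rceil$. Define two events:
\begin{itemize}
\item $\mathcal F_1$: $\hat D^{(1)}<\rho(s)+\eta$, and the cells that meet $A$ have total weight $\sum w_t\le6/T$;
\item $\mathcal F_2$: some typical sequence has at least $k$ samples in $A$.
\end{itemize}
On $\mathcal F_1\cap\mathcal F_2$, data processing shows that some typical sequence has $\hat D^{(j)}\ge d_2(k/n\,\|\,6/T)=h+o(1)$. So the test errs for large $n$. The event $\mathcal F_1$ depends only on $(X,Y^{(1)})$, and hence it is independent of $\mathcal F_2$. A typical sequence has its first $k$ samples in $A$ with probability $a^k$, so
\[
\mP(\mathcal F_2)\ge1-\exp\big(-(M-1)a^k\big),\qquad (M-1)a^k=e^{n(R-\sigma h+o(1))}.
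\]

Let $\mP'$ draw $X$ from $\pi'$ and $Y^{(1)}$ from $\nu_s^{[0]}$. With $\mP'$-probability tending to one, $A$ contains at most $2m/T$ training samples. At most two cells meet both $A$ and $A^c$, and each has weight below $2/T$. Together with Lemma \ref{lem:gap}(b), this gives $\mP'(\mathcal F_1)\to1$. So \eqref{eq:cm} applies to $\mathcal F_1$.

For (i), take $a$ as in \eqref{eq:a}, so that $\sigma=\kappa$. Letting $\eta\downarrow0$ and using \eqref{eq:tilt}, we get
\[
\limsup_{n\to\infty}-\frac1n\log e(\delta_\KL,\pi,\mu)\le E(s)-s\rho(s)+(\kappa\rho(s)-R)^+ .
\]
If $\kappa\rho(\kappa)\ge R$, take $s=\kappa$. Otherwise, since $\kappa\rho(0)>R$, take $s\in(0,\kappa)$ with $\kappa\rho(s)=R$. In both cases the right side equals $E(s)-sR/\kappa$.

For (ii), take $s=0$ and $a=T^{-\sigma}$ with $0<\sigma<R/D$. For small $\eta$, we have $\mP(\mathcal F_2)\to1$. By \eqref{eq:prices}, $D(\mP'\|\mP)=O((m+n)a)$. Hence $-\log e(\delta_\KL,\pi,\mu)=O(mT^{-\sigma})$ for every such $\sigma$.

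For (iii), take $s=0$ and $a=1/T$. Then $\pi'=\pi$, and Lemma \ref{lem:track} gives $\hat D^{(1)}\le D+o_P(1)$ under $\mP$ itself. So $\mP(\mathcal F_1)\to1$. If $D+2\eta<R$, then also $\mP(\mathcal F_2)\to1$, which completes the proof.

\end{document}
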